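# A Short Proof of the GenDICE Error Bound by Random Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

GenDICE (Zhang, Dai, Li and Schuurmans, 2020) estimates the ratio between the stationary distribution of a Markov chain and the distribution of an offline dataset. Its main guarantee bounds the excess objective by an approximation error, an optimization error and a statistical error $\widetilde{\mathcal O}(N^{-1/2})$. We give a short, self-contained proof. Rounding the ratio and the dual function at two random thresholds leaves the loss unchanged on average, and the rounded losses take only polynomially many value patterns on a sample. The analysis therefore reduces to a maximum over a finite set, with no covering numbers, contraction inequality or chaining. The resulting bound has explicit constants and holds under a condition weaker than finite pseudo-dimension.

## 1 Introduction

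Many off-policy estimators solve a saddle-point problem over two function classes, and their analysis must control the sampling error over both classes at once. For GenDICE, this is done in Theorem 3 of Zhang et al. (2020a). Their proof covers each class using Haussler's bound and combines the covers into a cover of the loss class. It then applies Pollard's tail inequality and converts the tail bound into a bound in expectation. The two quoted inequalities carry most of the work.

We show that neither is needed. Our contributions are as follows.

- We write the GenDICE loss as an exact average of losses built from two-valued functions. One identity handles both the product of the two unknown functions and the nonlinear conjugate $\phi^*$.
- We deduce the full error bound using only calculus, Jensen's inequality and a short counting induction. Every lemma is proved here.
- We obtain explicit constants, and require only that the level sets of each class at each fixed height have bounded VC dimension.

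Integrating over level sets is a classical device in empirical process theory (Vapnik, 1998; Baraud, 2016). The simplification comes from applying it to the whole saddle-point loss at once.

## 2 Background

We recall the estimator, mostly in the notation of Zhang et al. (2020a).

**Stationary distribution correction.** Let $x=(s,a)$ denote a state-action pair. Let $\mathbf P^\pi$ be the transition kernel under the target policy, $\mu_0\pi$ the initial distribution, and $\gamma\in(0,1]$ the discount factor. The stationary distribution solves
$$\mu=(1-\gamma)\mu_0\pi+\gamma\,\mu\mathbf P^\pi .$$
The goal is to estimate $\tau^*=\mu/p$, where $p$ is the data distribution. The sample consists of $N$ i.i.d. triples $z_i=(x_i,x_i',x_i^0)$, with $x_i\sim p$, $x_i'\sim\mathbf P^\pi(\cdot|x_i)$ and $x_i^0\sim\mu_0\pi$. We write $p'$ for the law of $x_i'$.

**The GenDICE objective.** Let $\phi^*$ be the Fenchel conjugate of the divergence generator, and let $\lambda>0$. For functions $\tau,f$ and a scalar $u$, define the loss
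$$h_{\tau,u,f}(z)=(1-\gamma)f(x^0)+\tau(x)\big[\gamma f(x')-\phi^*(f(x))+\lambda u\big]. \tag{1}$$
The population and empirical objectives are
$$J(\tau,u,f)=\mathbb E\,h_{\tau,u,f}(z)-\lambda\Big(u+\frac{u^2}2\Big),\qquad 
\hat J(\tau,u,f)=\frac1N\sum_{i=1}^N h_{\tau,u,f}(z_i)-\lambda\Big(u+\frac{u^2}2\Big).$$
Let $\mathcal F^*$ be the bounded dual class that defines the divergence. Let $\mathcal H$ and $\mathcal F\subseteq\mathcal F^*$ be the nonempty classes used to fit $\tau$ and $f$. Put
$$J(\tau)=\sup_{f\in\mathcal F^*,\,u\in\mathbb R}J(\tau,u,f),\qquad 
L(\tau)=\sup_{f\in\mathcal F,\,u\in\mathbb R}J(\tau,u,f),\qquad 
\hat L(\tau)=\sup_{f\in\mathcal F,\,u\in\mathbb R}\hat J(\tau,u,f).$$
An arbitrary, possibly randomized, algorithm returns $\hat\tau\in\mathcal H$. Its optimization error is
$$\hat\epsilon_{opt}=\hat L(\hat\tau)-\inf_{\tau\in\mathcal H}\hat L(\tau),\qquad \epsilon_{opt}=\mathbb E\,\hat\epsilon_{opt}.$$

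We work under the boundedness conditions of the original proof and, as there, take the suprema to be measurable in the sample.

**Assumption 1.** *The stationary distribution exists and is unique. The ratio $\tau^*$ and all members of $\mathcal H$ take values in $[0,C]$. All members of $\mathcal F^*$ take values in $[-C,C]$, and $\phi^*$ is $\kappa$-Lipschitz on that interval.*

Since $\mathbb E_p\tau^*=1$, we have $C\ge1$. The maximizing $u$ is the population or empirical mean of $\tau-1$. We may therefore restrict to $|u|\le C$ throughout.

## 3 Random Rounding

We want to replace the losses (1) by a family whose values on a sample can be counted. There are two obstacles.

**i) Real values.** Even at a single point, $\tau$ and $f$ can take infinitely many values.

**ii) Nonlinearity.** The loss multiplies $\tau$ by $f$ and applies $\phi^*$ to $f$. Unbiased rounding of the functions need not be unbiased for the loss.

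### 3.1 Rounding at a common threshold

Draw $\alpha$ uniformly from $[0,C]$ and, independently, $\beta$ uniformly from $[-C,C]$. Set
$$\tau_\alpha(x)=\begin{cases}C&\text{if }\tau(x)>\alpha,\\0&\text{otherwise,}\end{cases}\qquad 
f_\beta(x)=\begin{cases}C&\text{if }f(x)>\beta,\\-C&\text{otherwise.}\end{cases}$$
The same two thresholds serve all functions and all points.

For a function class $\mathcal G$, let $D_{\mathcal G}$ be the largest $d$ for which there are points $y_1,\dots,y_d$ and one threshold $t$ such that $(\mathbf 1\{g(y_j)>t\})_{j\le d}$ takes all $2^d$ values as $g$ ranges over $\mathcal G$. The pseudo-dimension allows a separate threshold at each point, so it is at least $D_{\mathcal G}$. Finite pseudo-dimension thus implies the following condition.

**Assumption 2.** $D:=D_{\mathcal H}+D_{\mathcal F}<\infty$.

### 3.2 Linearizing the conjugate

Independence of the thresholds takes care of the product. To handle $\phi^*$, we replace it by an affine function whose slope is its derivative at the threshold. Define
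$$b=\frac{\phi^*(C)+\phi^*(-C)}2,\qquad K=|b|+C(1+\kappa+\lambda),\qquad M=C(1+K).$$
The rounded loss is
$$h^{\alpha,\beta}_{\tau,u,f}(z)=(1-\gamma)f_\beta(x^0)+\tau_\alpha(x)\big[\gamma f_\beta(x')-b-(\phi^*)'(\beta)f_\beta(x)+\lambda u\big], \tag{2}$$
where $(\phi^*)'$ is set to zero on the null set where it does not exist. The bracket in (2) is at most $K$ in absolute value, so $|h^{\alpha,\beta}_{\tau,u,f}|\le M$.

**Theorem 1.** *Under Assumptions 1 and 2, $h_{\tau,u,f}=\mathbb E_{\alpha,\beta}\,h^{\alpha,\beta}_{\tau,u,f}$ pointwise. Moreover, for fixed $\alpha,\beta,u$ and $z_1,\dots,z_N$, the vector $\big(h^{\alpha,\beta}_{\tau,u,f}(z_i)\big)_{i\le N}$ takes at most $(3N+1)^D$ values as $(\tau,f)$ ranges over $\mathcal H\times\mathcal F$.*

The proof is in Appendix A. Because the representation is exact, there is no discretization scale to choose and no discretization error to track.

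## 4 Theoretical Analysis

Let $\nu=(1-\gamma)\mu_0\pi+C\gamma p'+C\kappa p$, a finite measure. The approximation error is $\epsilon_{approx}(\mathcal F,\mathcal H)=a_{\mathcal F}+a_{\mathcal H}$, where
$$a_{\mathcal F}=\sup_{g\in\mathcal F^*}\inf_{f\in\mathcal F}\|f-g\|_{L^1(\nu)},\qquad 
a_{\mathcal H}=K\inf_{\tau\in\mathcal H}\|\tau-\tau^*\|_{L^1(p)}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for all $\gamma\in(0,1]$, $\lambda>0$ and $N\ge1$,*
$$\mathbb E\big[J(\hat\tau)-J(\tau^*)\big]\le\epsilon_{approx}(\mathcal F,\mathcal H)+4M\sqrt{\frac{2\big(D\log(3N+1)+\log4\big)}{N}}+\epsilon_{opt}.$$
*The expectation is over the sample and the algorithm. In particular, if $\mathcal H$ and $\mathcal F$ have finite pseudo-dimension, the error is at most $\widetilde{\mathcal O}\big(\epsilon_{approx}(\mathcal F,\mathcal H)+N^{-1/2}+\epsilon_{opt}\big)$.*

The proof is in Appendix B. Comparing the three terms shows that Theorem 2 contains Theorem 3 of Zhang et al. (2020a).

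1. **Optimization error.** The definition is the same, and the algorithm is unrestricted.
2. **Statistical error.** Both proofs give $\mathcal O(\sqrt{\log N/N})$. Assumption 2 is strictly weaker than finite pseudo-dimension: the nondecreasing functions $[0,1]\to[0,1]$ have $D_{\mathcal G}=1$ and infinite pseudo-dimension.
3. **Approximation error.** The original uses worst-case $L^1(p)$ distances to $\mathcal H$ and $\mathcal F$, multiplied by Lipschitz constants of $J$. Our $a_{\mathcal H}$ involves only the distance from $\tau^*$. Our $a_{\mathcal F}$ is at most the worst-case $L^1(p)$ distance to $\mathcal F$ times
$$\|\nu/p\|_\infty\le C\big((1-\gamma)\|\mu_0\pi/p\|_\infty+\gamma\|p'/p\|_\infty+\kappa\big).$$
This is the expression in their constant $C_{\mathbf P^\pi,\kappa,\lambda}$, with their undefined norm $\|\mathbf P^\pi\|_{p,\infty}$ read as a bound on $p'/p$. The comparison does not depend on this reading, since Appendix B.1 works unchanged with any valid $L^1(p)$ Lipschitz constant. Appendix C shows that an $L^1(p)$ formulation needs some such factor.

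**Remark (Initial states).** We sample initial states separately, as Algorithm 1 of Zhang et al. (2020a) does. The statistical argument holds for any law of the triple $z$, including the case $x^0=x'$ written in their appendix. If the initial expectation is computed exactly, it cancels from $J-\hat J$, and that argument applies with the first terms of (1) and (2) deleted.

## 5 Related Work

**Off-policy evaluation.** The covering argument of Zhang et al. (2020a) follows that of DualDICE (Nachum et al., 2019). Related minimax estimators have been analyzed through Rademacher complexity (Uehara et al., 2020; Mousavi et al., 2020). Mousavi et al. handle a product by writing it as a difference of squares. For GenDICE, that route needs a contraction inequality for the squares and for $\phi^*$, and then a complexity bound for each class. Theorem 1 replaces these steps by one identity and one count. Zhang, Liu and Whiteson (2020b) point out that $\tau^*$ need not minimize the GenDICE objective for every divergence. Our proof does not use its optimality.

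**Level sets.** The reduction of real-valued classes to their level sets goes back to Vapnik and Chervonenkis; see Vapnik (1998, Chapter 5) and Dudley (1987). The quantity $D_{\mathcal G}$ is the $V$-dimension of Alon et al. (1997) and the weak VC-major dimension of Baraud (2016). Baraud's argument for a single class, which combines level sets, symmetrization and counting, is the closest to ours. Portier (2026) also uses an integral of indicators to avoid entropy bounds. The counting lemma below is due to Sauer (1972), Shelah (1972) and Vapnik and Chervonenkis (1971). Symmetrization and the finite maximum bound (see Massart, 2000) are also classical. We reprove all three so that the argument is complete.

**Adversarial estimation.** The error decomposition in Appendix B.1 is the usual comparison argument for empirical minimizers. Versions for generative adversarial networks appear in Huang et al. (2022) and Birrell (2025).

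## 6 Conclusion

The GenDICE loss is an exact average of rounded losses that can be counted on any sample. This yields its error bound by elementary means, for both the discounted and the average-reward criterion. As in the original theorem, the guarantee concerns the objective value, and the optimization error depends on the chosen algorithm.

# Appendix

## A Properties of the Rounding

The two subsections prove the two claims of Theorem 1.

### A.1 Unbiasedness

For any Lipschitz function $g$ on $[-C,C]$, the fundamental theorem of calculus gives
$$\mathbb E_\beta\big[g'(\beta)f_\beta(x)\big]=\frac12\int_{-C}^{f(x)}g'(t)\,dt-\frac12\int_{f(x)}^{C}g'(t)\,dt=g(f(x))-\frac{g(C)+g(-C)}2 .$$
Taking $g(t)=t$ and then $g=\phi^*$ yields
$$\mathbb E_\beta f_\beta=f,\qquad \mathbb E_\beta\big[b+(\phi^*)'(\beta)f_\beta\big]=\phi^*(f).$$
So the bracket in (2) averages to the bracket in (1). Since $\mathbb E_\alpha\tau_\alpha=\tau$ and $\alpha$ is independent of $\beta$, the mean of (2) is (1). ∎

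In particular, the bracket in (1) is also at most $K$ in absolute value.

### A.2 Number of Patterns

A set $A\subseteq\{0,1\}^n$ *shatters* a set of coordinates if its restriction to those coordinates contains every binary pattern.

**Lemma 1 (Sauer–Shelah).** *If $A\subseteq\{0,1\}^n$ shatters no $d+1$ coordinates, then $|A|\le(n+1)^d$.*

*Proof.* We use induction on $n$. If $n=0$ or $d=0$, then $|A|\le1$. Otherwise, let $A_1\subseteq\{0,1\}^{n-1}$ consist of the vectors with at least one extension in $A$, and $A_2$ of those with both extensions in $A$. The set $A_1$ shatters no $d+1$ coordinates. The set $A_2$ shatters no $d$ coordinates, since $A$ would shatter them together with the last one. Hence
$$|A|=|A_1|+|A_2|\le n^d+n^{d-1}\le(n+1)^d. \qquad∎$$

For fixed $\alpha,\beta,u$, the vector in Theorem 1 is determined by the values of $\tau_\alpha$ at the $N$ points $x_i$ and those of $f_\beta$ at the $3N$ points $x_i,x_i',x_i^0$. By Lemma 1, the number of possibilities is at most
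$$(N+1)^{D_{\mathcal H}}(3N+1)^{D_{\mathcal F}}\le(3N+1)^D. \qquad∎$$

## B Proof of Theorem 2

Unmarked suprema range over $\tau\in\mathcal H$, $f\in\mathcal F$ and $|u|\le C$. Put
$$\epsilon_{est}=\sup\big|J(\tau,u,f)-\hat J(\tau,u,f)\big|.$$

### B.1 Error Decomposition

For $\tau\in\mathcal H$, $f,g\in\mathcal F^*$ and $|u|\le C$, formula (1) gives
$$|J(\tau,u,f)-J(\tau,u,g)|\le\|f-g\|_{L^1(\nu)},\qquad 
|J(\tau,u,f)-J(\tau^*,u,f)|\le K\|\tau-\tau^*\|_{L^1(p)}.$$
The first inequality implies $J(\hat\tau)\le L(\hat\tau)+a_{\mathcal F}$. The second, together with $\mathcal F\subseteq\mathcal F^*$, implies $\inf_{\mathcal H}L\le J(\tau^*)+a_{\mathcal H}$. Finally, $|L-\hat L|\le\epsilon_{est}$ on $\mathcal H$, so
$$L(\hat\tau)\le\hat L(\hat\tau)+\epsilon_{est}=\inf_{\mathcal H}\hat L+\hat\epsilon_{opt}+\epsilon_{est}\le\inf_{\mathcal H}L+\hat\epsilon_{opt}+2\epsilon_{est}.$$
Combining the three bounds gives
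$$J(\hat\tau)-J(\tau^*)\le\epsilon_{approx}(\mathcal F,\mathcal H)+2\epsilon_{est}+\hat\epsilon_{opt}. \tag{3}$$

### B.2 Statistical Error

**Lemma 2.** *With $m=4(3N+1)^D$, we have $\mathbb E\,\epsilon_{est}\le2M\sqrt{2\log m/N}$.*

*Proof.* Abbreviate $h=h_{\tau,u,f}$. Let $(\tilde z_i)$ be an independent copy of the sample, and let $(\sigma_i)$ be independent uniform signs. Exchanging $z_i$ with $\tilde z_i$ preserves the joint law. Together with Jensen's inequality, this gives
$$N\,\mathbb E\,\epsilon_{est}\le\mathbb E\sup\Big|\sum_i\big(h(z_i)-h(\tilde z_i)\big)\Big|
=\mathbb E\sup\Big|\sum_i\sigma_i\big(h(z_i)-h(\tilde z_i)\big)\Big|
\le2\,\mathbb E\sup\Big|\sum_i\sigma_ih(z_i)\Big|. \tag{4}$$

Now fix the sample. The last supremum is unchanged if we pass to countable subclasses whose value vectors on the sample are dense, so measurability in $(\alpha,\beta)$ is automatic below.

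Let $V_{\alpha,\beta}\subseteq[-M,M]^N$ consist of the vectors $\big(h^{\alpha,\beta}_{\tau,u,f}(z_i)\big)_{i\le N}$ with $u=\pm C$, together with their negatives. By Theorem 1, $|V_{\alpha,\beta}|\le m$ and
$$\sup\Big|\sum_i\sigma_ih(z_i)\Big|\le\mathbb E_{\alpha,\beta}\sup\Big|\sum_i\sigma_ih^{\alpha,\beta}(z_i)\Big|=\mathbb E_{\alpha,\beta}\max_{v\in V_{\alpha,\beta}}\langle\sigma,v\rangle. \tag{5}$$
The equality holds because (2) is affine in $u$, so the absolute value is largest at an endpoint.

For fixed $\alpha,\beta$ and any $\theta>0$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give
$$\exp\Big(\theta\,\mathbb E_\sigma\max_{v\in V_{\alpha,\beta}}\langle\sigma,v\rangle\Big)\le\sum_{v\in V_{\alpha,\beta}}\prod_{i=1}^N\cosh(\theta v_i)\le m\,e^{\theta^2NM^2/2}.$$
Choosing $\theta=\sqrt{2\log m/(NM^2)}$ shows that $\mathbb E_\sigma\max_v\langle\sigma,v\rangle\le M\sqrt{2N\log m}$. Averaging (5) over $\sigma$ and substituting into (4) proves the lemma. ∎

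### B.3 Complete Error Analysis

Take expectations in (3) and apply Lemma 2. Since $\log m=D\log(3N+1)+\log4$, the result is Theorem 2. ∎

## C The Norm in the Approximation Error

This appendix is not used in the proof. It shows that $L^1(\nu)$ cannot be replaced by $L^1(p)$ without a factor measuring how well $p$ covers the next states.

Take $\gamma=1$ and the deterministic chain $2\to3\to1\to1$, with $p=(\tfrac12,\tfrac12,0)$. Then $\tau^*=(2,0,0)$. Let $C=2$ and $\phi^*(y)=y+y^2/4$, the choice made in GenDICE. Let $\mathcal H$ and $\mathcal F^*$ contain all functions with values in $[0,2]$ and $[-2,2]$ respectively, and let
$$\mathcal F=\{f\in\mathcal F^*:f(3)=f(2)\}.$$
Both approximation errors vanish in $L^1(p)$.

Consider the output $\hat\tau=(0,2,0)$. If $\hat p$ is the empirical law of the $x_i$, then $\hat L(\hat\tau)=\frac\lambda2(2\hat p(2)-1)^2$. Taking $f=0$ and $u=0$ shows that $\hat L\ge0$ on $\mathcal H$, so $\epsilon_{opt}\le\lambda/(2N)$. However, $J(\tau^*)=0$, while for every $N$,
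$$J(\hat\tau)=\sup_{f\in\mathcal F^*}\Big[f(3)-f(2)-\tfrac14f(2)^2\Big]=3 .$$
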